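\documentclass[11pt]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb{T}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title[Uniqueness and stability in the alignment model]{Uniqueness and stability in the alignment model of mean field games of controls: a classification of the kernels}
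\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study the second-order mean field game of controls on the torus with Lagrangian $\frac12|\alpha-\lambda Z|^2$, where $|\lambda|<1$ and $Z$ is a regularized average of the controls with a smooth kernel $K\ge0$. Newton's method is known to converge quadratically near its stable solutions. For a nondecreasing local coupling, we prove that uniqueness, and likewise stability, holds for all horizons and data if and only if $\lambda=0$, or $K\equiv0$, or $K$ is constant and $\lambda<0$. In every other case, in any dimension and for any positive viscosity, we construct smooth data with arbitrarily many classical solutions, and data with an unstable solution. This includes arbitrarily weak anti-alignment with a nonconstant positive definite kernel. The examples have a short horizon, a large time-independent potential and a large terminal cost. We also prove stability when $|\lambda|(1+\cA)$ is small, where $\cA$ is the kinetic action of the solution divided by the viscosity. If the coupling is bounded and $K(x,y)$ depends on $y$, this threshold is sharp up to a constant as $\lambda\to0$, for both signs of $\lambda$.
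\end{abstract}
\maketitle

\section{Introduction}

Mean field games (MFG) model equilibria among a continuum of small agents \cite{LL07}. In a mean field game of controls (MFGC), each agent reacts to the controls of the population as well as to its positions. A basic example is the crowd model of \cite{AK21,Kob22}. In the version considered here, an agent with velocity $\alpha$ pays $\frac12|\alpha-\lambda Z|^2$, where $|\lambda|<1$ and $Z$ averages the velocities of the others with a kernel $K$. The agents imitate their neighbors when $\lambda>0$ (alignment) and oppose them when $\lambda<0$ (anti-alignment).

Zorkot \cite{Z} proved that full and reduced Newton iterations for MFGC converge quadratically near stable solutions, that is, solutions with an injective linearization, in the spirit of \cite{BC18}. That paper gives two criteria for stability. One requires $\lambda$ to be small, with no explicit threshold \cite[Corollary 3.4]{Z}. The other is an infinitesimal monotonicity condition \cite[Proposition 3.7]{Z}. It is verified for anti-alignment with $K\equiv1$, and nonconstant kernels are left open \cite[Remark 3.8]{Z}. Kobeissi proved uniqueness for fixed data and a short horizon \cite{Kob22}, and under a Lasry--Lions condition which is usually read as a preference for moving against the stream \cite{Kob20}. Other monotonicity or smallness conditions appear in \cite{GM24,JM26,HSZ26}. In the opposite direction, Bardi and Fischer \cite{BF19} constructed multiple solutions of MFG which reward imitation, and Achdou and Kobeissi \cite{AK21} described and computed multiple solutions under alignment. We know of no earlier example for this model under anti-alignment.

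Here we determine how far the two criteria of \cite{Z} can be extended within this model, for a nondecreasing coupling. The example $K\equiv1$ extends to no nonconstant kernel. For every such kernel and every $\lambda\neq0$, there are data with arbitrarily many solutions and data with an unstable solution (Theorem~\ref{thm:main}). This yields a complete list of the pairs $(K,\lambda)$ for which uniqueness or stability always holds (Corollary~\ref{cor:class}). As for weak interactions, a solution is stable when $|\lambda|(1+\cA)$ is below a constant depending only on the kernel and its regularization, where $\cA$ is the action \eqref{eq:action} (Theorem~\ref{thm:pos}). For bounded couplings and kernels that depend on their second argument, the order $1/|\lambda|$ of the admissible action is optimal for both signs of $\lambda$ (Theorem~\ref{thm:sharp}). At the unstable solutions, no estimate of quadratic convergence can hold for either Newton method, even on a punctured neighborhood (Proposition~\ref{prop:newton}).

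The main construction rests on the following mechanism. Most agents, the \emph{carriers}, make a short and very fast move just before the final time. The others, the \emph{passengers}, can follow the resulting drift $\lambda Z$ almost for free, and use it to cross a thin region of high potential. The distance over which they are carried depends on how many passengers are present. A target may therefore be affordable only if enough passengers head for its neighborhood. This creates a coordination game, whatever the sign of $\lambda$.

The mechanism, the classification and the sharp threshold appear to be new. The Lasry--Lions identity, the entropy estimates and the Cole--Hopf transformation \cite{Gue12} are standard. Games with finitely many destinations were studied in \cite{SML18}, and our example with constant $K$ and $\lambda>0$ develops the two-target picture of \cite[Section 1.1]{AK21}. All our examples live on the torus and use a short horizon and large costs. We do not obtain them for a prescribed horizon or, when $K$ is nonconstant, without a potential.

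Section~\ref{sec:model} fixes the setting and Section~\ref{sec:stable} treats the stable regimes. Section~\ref{sec:tools} collects estimates for small viscosity. The examples are built in Sections~\ref{sec:main} and~\ref{sec:sharp}, and Section~\ref{sec:concl} lists open questions. An algebraic lemma is proved in Appendix~\ref{app}.

\section{The model}\label{sec:model}

Let $\T=\mathbb R^d/\mathbb Z^d$ and $Q=(0,T)\times\T$. We write
\[
K[\rho](x)=\int_{\T}K(x,y)\rho(y)\dd y,\qquad S[m]\beta=\frac{K[m\beta]}{K[m]+\eps},
\]
and consider in $Q$ the system
\begin{equation}\label{eq:mfgc}
\begin{cases}
-\partial_tu-\nu\Delta u+\frac12|Du|^2-\lambda Z\cdot Du=V(x)+f(x,m),\\
\partial_tm-\nu\Delta m+\dv(m\alpha)=0,\qquad \alpha=\lambda Z-Du,\\
Z=S[m]\alpha,\qquad u(T)=G,\qquad m(0)=m_0.
\end{cases}
\end{equation}
This is the alignment model of \cite[Section 2]{Z}, with coupling $V+f$. By a solution we mean a classical solution. Its \emph{action} is
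\begin{equation}\label{eq:action}
\cA=\frac1\nu\int_Qm|\alpha|^2\dd x\dd t.
\end{equation}

\subsection{Assumptions}
The following conditions are in force throughout. They imply those of \cite{Z}.
\begin{enumerate}[(i)]
\item $d\ge1$, $\nu,T,\eps>0$ and $|\lambda|<1$.
\item $f\in C^2(\T\times\mathbb R)$, with $\partial_m^2f$ locally Lipschitz.
\item $K$ is smooth and nonnegative on $\T\times\T$.
\item The \emph{data} $(V,G,m_0)$ are smooth on $\T$, and $m_0$ is a probability density.
\end{enumerate}
We call the pair $(K,\lambda)$ \emph{exceptional} if $\lambda=0$, or $K\equiv0$, or $K$ is constant and $\lambda<0$.

\begin{definition}[{\cite[Definition 3.2]{Z}}]
A solution is \emph{stable} if the system
\begin{equation}\label{eq:lin}
\begin{cases}
-\partial_tv-\nu\Delta v-\alpha\cdot Dv-\lambda\zeta\cdot Du=\partial_mf(x,m)\rho,\qquad v(T)=0,\\
\partial_t\rho-\nu\Delta\rho+\dv j=0,\qquad \rho(0)=0,\\
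(K[m]+\eps)\zeta=K[j]-ZK[\rho],
\end{cases}
\end{equation}
where $\delta\alpha=\lambda\zeta-Dv$ and $j=\alpha\rho+m\,\delta\alpha$, has no nonzero mild solution with $v,Dv,\rho,\zeta$ continuous on $\bar Q$.
\end{definition}

We use two facts from \cite{Z}. First, in the mild formulation of \eqref{eq:mfgc}, uniform bounds on $Du$, $m$, $Z$ and the right-hand side give uniform H\"older bounds on $u$, $Du$ and $m$ \cite[Lemma 3.1]{Z}. Second, the mild formulation reads $\mathcal F(u,m,Z)=0$, where $\mathcal F$ has a locally Lipschitz derivative in the uniform norm of $(u,Du,m,Z)$. At any solution, $D\mathcal F$ is Fredholm of index zero and its kernel is the solution space of \eqref{eq:lin} \cite[proof of Theorem 3.3, Steps 1--3]{Z}. The reduced map $\mathcal R$, obtained by eliminating $u$ and $m$, has the same properties with an isomorphic kernel, since $D\mathcal R$ and $D\mathcal F$ are Schur complements of one operator \cite[proof of Theorem 3.9]{Z}.

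Zeros of $\mathcal F$ are classical solutions. Indeed, $m(t)$ is a probability density, so $S[m]$ has norm at most one on $C^0(\T)$. Thus $Z=-(I-\lambda S[m])^{-1}S[m]Du$ and its spatial derivatives are H\"older continuous, and the Schauder estimates apply.

\section{Stability and Newton iterations}\label{sec:stable}

\subsection{Two stable regimes}
Part (a) below is essentially known \cite{LL07,Kob20,Z}. We include it because it has the same proof as (b).

\begin{theorem}\label{thm:pos}
Assume $\partial_mf\ge0$.
\begin{enumerate}[(a)]
\item If $(K,\lambda)$ is exceptional, \eqref{eq:mfgc} has at most one solution, and any solution is stable.
\item There is $c>0$, depending only on $\|K\|_\infty/\eps$, such that at most one solution satisfies $|\lambda|(1+\cA)\le c$, and any such solution is stable.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1 (the linearized system).} For a solution of \eqref{eq:lin}, put $\cD_t=\int m(t)|\delta\alpha(t)|^2$, $\cD=\int_0^T\cD_t\dd t$ and $A_t^2=\int m(t)|\alpha(t)|^2$. The energy identity \cite[Lemma 3.6]{Z} states that $\cD+\int_Q\partial_mf\,\rho^2$ equals the right-hand side of
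\begin{equation}\label{eq:energy}
\cD\le\lambda\int_Q\zeta\cdot(j-\lambda Z\rho),
\end{equation}
so this inequality holds. For a smooth $h$, let $\chi$ solve $-\partial_s\chi-\nu\Delta\chi-\alpha\cdot D\chi=0$ on $(0,t)$ with $\chi(t)=h$. Then
\[
\int h\rho(t)=\int_0^t\!\!\int m\,\delta\alpha\cdot D\chi,\qquad
2\nu\int_0^t\!\!\int m|D\chi|^2=\int h^2m(t)-\int\chi(0)^2m_0.
\]
Hence $|\int h\rho(t)|^2\le\frac{\cD}{2\nu}\int h^2m(t)$. This extends to bounded measurable $h$, and gives
\begin{equation}\label{eq:L1}
\|\rho(t)\|_{L^1}\le2\sqrt{\cD/\nu},\qquad \|j(t)\|_{L^1}\le\sqrt{\cD_t}+A_t\sqrt{\cD/\nu}.
\end{equation}

\emph{Step 2 (two solutions).} Given two solutions, let $\rho$, $j$, $\zeta$, $\delta\alpha$ denote the differences of the $m_i$, $m_i\alpha_i$, $Z_i$, $\alpha_i$. Let $m$ and $Z$ denote the means of the $m_i$ and the $Z_i$. Define $\cD_t$ and $\cD$ as before, and put $A_t^2=\sum_i\int m_i|\alpha_i|^2$.

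An agent who faces the first solution and uses the feedback $\alpha_2$ exceeds the optimal cost by $\frac12\int_Qm_2|\delta\alpha|^2$. Adding the symmetric identity and using $\partial_mf\ge0$ gives \eqref{eq:energy}. The squared Hellinger distance $\int(\sqrt{m_1(t)}-\sqrt{m_2(t)})^2$ is at most the relative entropy. By Girsanov's theorem, the latter is at most $\frac1{4\nu}\int_Qm_1|\delta\alpha|^2\le\frac{\cD}{2\nu}$. Since
\[
j=(\alpha_1\sqrt{m_1}+\alpha_2\sqrt{m_2})(\sqrt{m_1}-\sqrt{m_2})+\sqrt{m_1m_2}\,\delta\alpha,
\]
\eqref{eq:L1} holds again. Moreover, $(K[m_1]+\eps)\zeta=K[j]-Z_2K[\rho]$.

\emph{Step 3 (conclusion).} We treat both situations together. If $K$ is constant, the right-hand side of \eqref{eq:energy} is $\frac{\lambda K}{K+\eps}\int_0^T|\int j|^2\dd t$, because $\int\rho=0$. Thus $\cD=0$ in case (a).

In general, let $k=\|K\|_\infty/\eps$. The average controls are bounded by $kA_t$, and $|\zeta|\le k(\|j\|_{L^1}+kA_t\|\rho\|_{L^1})$. Therefore
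\[
\cD\le|\lambda|k\int_0^T\big(\|j\|_{L^1}+kA_t\|\rho\|_{L^1}\big)^2\dd t\le C(k)|\lambda|\Big(1+\frac1\nu\int_0^TA_t^2\dd t\Big)\cD,
\]
and $\cD=0$ in case (b) if $c$ is small. By \eqref{eq:L1}, $\rho$ and $j$ vanish, and then so does $\zeta$. Uniqueness for the backward equation gives $v=0$, respectively $u_1=u_2$.
\end{proof}

\subsection{Unstable solutions}
The factor $\frac12$ below is familiar from the theory of singular roots \cite{Red78}.

\begin{proposition}\label{prop:newton}
Let $F$ be $\mathcal F$ or $\mathcal R$, let $x^*$ be a zero of $F$ given by an unstable solution, and let $0<q<\frac12$. Arbitrarily close to $x^*$ there is $x\ne x^*$ such that either $DF(x)$ is not invertible, or the Newton iterate $\mathcal N(x)$ satisfies $\|\mathcal N(x)-x^*\|>q\|x-x^*\|$.
\end{proposition}

\begin{proof}
Translate $x^*$ to $0$, and suppose that there is no such point with $0<\|x\|<2r$. Fredholm maps are locally proper \cite{Sma65}, so we may assume that $F$ is proper on the closed ball of radius $r$. Take a unit vector $v\in\ker DF(0)$, so that $F(sv)=O(s^2)$. Solve
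\[
\dot x=x-\mathcal N(x)=DF(x)^{-1}F(x),\qquad x(0)=sv,\qquad 0<s<r.
\]
The vector field is bounded and locally Lipschitz, and the right derivative of $\|x\|$ is at least $(1-q)\|x\|$. So $x$ reaches the sphere of radius $r$ at a time $t\le(1-q)^{-1}\log(r/s)$. At that time $F(x)=\exp(t)F(sv)=O(s^{2-1/(1-q)})$, which tends to zero with $s$. By properness, $F$ has a zero on the sphere. This zero is a fixed point of $\mathcal N$, a contradiction.
\end{proof}

\section{Estimates for small viscosity}\label{sec:tools}

Put $\sigma=\nu T$. The \emph{rescaled system} is \eqref{eq:mfgc} with horizon $1$, viscosity $\sigma$, coupling $T^2f$ and data $(V,G,m_0)$. Its solutions correspond, through
\[
(u,m,Z)\mapsto\big(T^{-1}u,\ m,\ T^{-1}Z\big)(t/T,x),
\]
to those of \eqref{eq:mfgc} with data $(V/T^2,G/T,m_0)$. This change of variables preserves stability and the action.

From now on $t\in[0,1]$, $\sigma\le1$ and $\|Z\|^2=\int_0^1\sup_x|Z(t,x)|^2\dd t$. For a function of $t$ alone this is the $L^2$ norm. A field is \emph{regular} if it is continuous together with all its spatial derivatives.

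\subsection{Best responses}
Let $Z$ be regular and let $g$ be continuous with $|g|\le\sigma$. Let $u,m$ solve the first two rescaled equations, with $g$ in place of $T^2f(x,m)$. We call $Z'=S[m]\alpha$ the \emph{response} to $(g,Z)$. The functions $\phi=\exp(-u/2\sigma)$ and $\psi=m/\phi$ solve the linear equations
\begin{equation}\label{eq:CH}
\begin{aligned}
-\partial_t\phi-\sigma\Delta\phi-\lambda Z\cdot D\phi+\tfrac{V+g}{2\sigma}\phi&=0,\\
\partial_t\psi-\sigma\Delta\psi+\dv(\lambda Z\psi)+\tfrac{V+g}{2\sigma}\psi&=0.
\end{aligned}
\end{equation}
In particular $u$ and $m$ exist, are unique and belong to $W^{2,1}_p$ for all $p<\infty$. Consider bounded adapted controls $\beta$, with $\dd X=\beta\dd t+\sqrt{2\sigma}\dd W$. The feedback $\alpha$ minimizes
\[
\mathcal J(\beta)=\E\Big[\int_0^1\Big(\tfrac12|\beta-\lambda Z(t,X)|^2+V(X)+g(t,X)\Big)\dd t+G(X_1)\Big],
\]
and $m(t)$ is the law of the optimal state when $X_0$ has law $m_0$.

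For a path $\gamma\in H^1(0,1;\T)$ we set
\[
I_Z(\gamma)=\int_0^1\Big(\tfrac12|\dot\gamma-\lambda Z(t,\gamma)|^2+V(\gamma)\Big)\dd t.
\]
Suppose that $X_0=Y_0+\vartheta\xi$, with $\vartheta\ge0$ and $\xi$ an independent standard Gaussian vector, and let $Y_t=Y_0+\int_0^t\beta$. Then $\E\sup_t\dist(X_t,Y_t)^2\le C(\vartheta^2+\sigma)$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:denoise}
\big|\mathcal J(\beta)-\E[I_Z(Y)+G(Y_1)]\big|\le C(\vartheta+\sqrt\sigma)\big(1+\E\|\beta\|^2\big)^{1/2}.
\end{equation}
Here $C$ depends only on $d$ and on bounds for $\|Z\|$, $\|DZ\|$ and the $C^1$ norms of $V$ and $G$. Comparison with $\beta=0$ shows that the optimal control satisfies $\E\|\beta\|^2\le C$.

For a random point $X$ and a random vector $\beta$, let
\[
\cZ[X,\beta](x)=\frac{\E[K(x,X)\beta]}{\E K(x,X)+\eps}.
\]
For processes we apply this at each time, so that $Z'=\cZ[X,\beta]$ for the optimal pair. Since $K$ is smooth and $\eps>0$,
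\begin{align}
|D\cZ[X,\beta]|+|D^2\cZ[X,\beta]|&\le C_K\,\E|\beta|,\label{eq:DZ}\\
|\cZ[X,\beta]-\cZ[X',\beta']|&\le C\,\E|\beta-\beta'|+C\big(\E\dist(X,X')^2\;\E|\beta'|^2\big)^{1/2}.\label{eq:LipZ}
\end{align}
We take $C_K=0$ if $K$ is constant, and $C_K>0$ otherwise.

\begin{lemma}\label{lem:bounds}
If $\|DZ\|,\|D^2Z\|\le\Lambda$, then $m\le M$ and $|Du|\le B$. The constant $M$ depends only on $d$, $\Lambda$, $\|m_0\|_\infty$ and bounds for $V$ and $G$ in $C^2$. The constant $B$ depends in addition on $\sigma$. If $V=G=0$, then $|Du|\le C(\Lambda)\|g\|_\infty/\sqrt\sigma$.
\end{lemma}

\begin{proof}
Suppose first that $g=0$, so that $u$ is smooth in $x$. With $\mathcal L=-\partial_t-\sigma\Delta-\alpha\cdot D$ and a unit vector $\e$,
\[
\mathcal Lu_{\e}=V_{\e}+\lambda Z_{\e}\cdot Du,\qquad
\mathcal Lu_{\e\e}=V_{\e\e}-|Du_{\e}|^2+2\lambda Z_{\e}\cdot Du_{\e}+\lambda Z_{\e\e}\cdot Du.
\]
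The maximum principle and Gronwall's lemma give $|Du|\le(\|DG\|_\infty+\|DV\|_\infty)\exp\Lambda$. The second right-hand side is at most $|D^2V|+|DZ|^2+|D^2Z||Du|$, so $u_{\e\e}\le C$. Hence $-\dv\alpha\le C+d|DZ|$, and $m\le C\|m_0\|_\infty$, with $C$ independent of $\sigma$.

For general $g$, use the superscript $0$ for the functions obtained with $g=0$. Since $|g|/2\sigma\le\frac12$, comparison in \eqref{eq:CH} gives $|\log(\phi/\phi^0)|\le\frac12$ and then $\psi\le\exp(1)\psi^0$. Thus $m\le\exp(3/2)\,m^0$.

Let $P_{t,s}$ be the transition operators of $\sigma\Delta+\lambda Z\cdot D$. The derivative of the associated flow is bounded by $\exp\Lambda$. Direct differentiation and the Bismut formula \cite{EL94} give
\[
\|DP_{t,s}h\|_\infty\le\exp(\Lambda)\min\big\{\|Dh\|_\infty,\ (2\sigma(s-t))^{-1/2}\|h\|_\infty\big\}.
\]
Moreover, $|u|\le\|G\|_\infty+\|V\|_\infty+\sigma$. Both bounds on $Du=-2\sigma D\phi/\phi$ now follow from $\phi(t)=P_{t,1}\phi(1)-\frac1{2\sigma}\int_t^1P_{t,s}[(V+g)\phi](s)\dd s$.
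\end{proof}

\subsection{Fixed points and continuation}
In this subsection $f$ is bounded and $T^2\|f\|_\infty\le\sigma$. We define
\[
\cB(\bar Z,R,A)=\big\{Z\text{ regular}:\ \|Z-\bar Z\|\le R,\ \ \|DZ\|,\|D^2Z\|\le C_KA\big\}.
\]

\begin{lemma}\label{lem:fixed}
Let $\cB=\cB(\bar Z,R,A)$ be nonempty. Suppose that the response to $(g,Z)$ belongs to $\cB$ whenever $Z\in\cB$ and $|g|\le T^2\|f\|_\infty$. Then the rescaled system has a solution with $Z\in\cB$.
\end{lemma}

\begin{proof}
Let $c_0=1,c_1,c_2,\dots$ be such that $\|D^kS[m]\beta\|_\infty\le c_k\|\beta\|_\infty$ for all probability densities $m$. Take $B$ from Lemma~\ref{lem:bounds} and $B'\ge B/(1-|\lambda|)$. Let $\mathcal C$ be the set of pairs $(g,Z)$ as in the statement with $\|D^kZ\|_\infty\le c_kB'$ for all $k\ge0$. It is convex and bounded, and closed in the uniform norm by interpolation. For large $B'$ it is nonempty, since it contains $(0,Z')$ for any fixed response $Z'$. As $|\alpha|\le|\lambda|B'+B\le B'$, the map
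\[
\Psi(g,Z)=\big(T^2f(\cdot,m),\ \lambda S[m]Z-S[m]Du\big)
\]
sends $\mathcal C$ into itself.

On $\mathcal C$, the triples $(u,Du,m)$ are uniformly H\"older continuous. They therefore lie in a compact set and, by uniqueness, depend continuously on $(g,Z)$. A subset of $\mathcal C$ of diameter $r$ splits into finitely many pieces on which $(Du,m)$ is as nearly constant as we wish. The images of these pieces have diameter at most $|\lambda|r$ plus an arbitrarily small error. So $\Psi$ contracts the Kuratowski measure of noncompactness by the factor $|\lambda|<1$. By Darbo's theorem \cite{Dar55}, such a continuous self-map of a nonempty closed bounded convex set has a fixed point. This fixed point gives a zero of $\mathcal F$.
\end{proof}

\begin{lemma}\label{lem:cont}
For $\theta\in[0,1]$, every solution of the rescaled system with data $(\theta V,\theta G,m_0)$ satisfies
\begin{equation}\label{eq:apriori}
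\sigma\cA\le\frac{C(K,\eps)}{(1-|\lambda|)^2}\big(\theta\|V\|_\infty+\theta\|G\|_\infty+\sigma\big).
\end{equation}
Moreover, $\|DZ\|,\|D^2Z\|\le\Lambda$ and $m\le M$, with $\Lambda$ and $M$ independent of $\theta$, $\sigma$, $T$ and $f$. If there is at most one solution for $\theta=0$ and there are at least two for $\theta=1$, then there is an unstable solution for some $\theta$.
\end{lemma}

\begin{proof}
Comparison with the feedback $\lambda Z$ gives $\iint m|Du|^2\le4(\theta\|V\|_\infty+\theta\|G\|_\infty+\sigma)$. Also $(1-|\lambda|)\|Z(t)\|_\infty\le\eps^{-1}\|K\|_\infty\int m|Du|$. This proves \eqref{eq:apriori}. The other bounds follow from \eqref{eq:DZ} and Lemma~\ref{lem:bounds}.

For fixed $\sigma$ we also have $|Du|\le B$ and $|Z|\le B/(1-|\lambda|)$. The H\"older bounds and the formula $Z=-(I-\lambda S[m])^{-1}S[m]Du$ show that the set of all $(\theta,u,m,Z)$ is compact. If all solutions were stable, the implicit function theorem for $\mathcal F$ would make their number finite and locally constant in $\theta$. It would then be the same for $\theta=0$ and $\theta=1$.
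\end{proof}

\section{Multiple and unstable solutions}\label{sec:main}

\begin{theorem}\label{thm:main}
Suppose that $(K,\lambda)$ is not exceptional, and let $n\ge2$. There are smooth $V$, $G$ and $m_0>0$, depending only on $K$, $\lambda$, $\eps$ and $n$, such that for every $\nu>0$, every $f$ as in \textup{(ii)} and all sufficiently small $T$:
\begin{enumerate}[(a)]
\item system \eqref{eq:mfgc} with data $(V/T^2,G/T,m_0)$ has at least $n$ solutions;
\item for some $\theta\in[0,1]$, system \eqref{eq:mfgc} with data $(\theta V/T^2,\theta G/T,m_0)$ has an unstable solution.
\end{enumerate}
\end{theorem}

Combining this with Theorem~\ref{thm:pos}(a) gives the classification.

\begin{corollary}\label{cor:class}
Fix $\nu$, $\eps$ and $f$ with $\partial_mf\ge0$. The following are equivalent:
\begin{enumerate}[(a)]
\item $(K,\lambda)$ is exceptional;
\item for all $T$ and all data, \eqref{eq:mfgc} has at most one solution;
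\item for all $T$ and all data, every solution of \eqref{eq:mfgc} is stable.
\end{enumerate}
\end{corollary}

For a pair that is not exceptional, the monotonicity condition of \cite[Proposition 3.7]{Z} must therefore fail at some solution. This applies, for every $\lambda\in(-1,0)$, to the positive definite kernels of Tests 2 and 3 in \cite{Z}. Theorem~\ref{thm:main} follows from Propositions~\ref{prop:transfer}, \ref{prop:ferry} and~\ref{prop:const} below.

\subsection{Reduction to a deterministic game}
A \emph{finite game} consists of a smooth potential $V\ge0$, finitely many \emph{sources} in $\T$ with masses of sum one, and finitely many \emph{targets} $y$ with prices $P(y)\ge0$. An admissible path is an $H^1$ path from a source to a target. Its cost is $I_Z(\gamma)+P(\gamma(1))$. It is \emph{$\kappa$-optimal} if its cost is within $\kappa$ of the infimum over admissible paths from the same source. A \emph{plan} is a random admissible path whose starting point is distributed according to the masses.

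\begin{definition}
A set $\cB=\cB(\bar Z,R,A)$ containing $\bar Z$ is a \emph{trap} if there is $\kappa\in(0,1)$ such that, for every $Z\in\cB$ and every plan $\gamma$ made of $\kappa$-optimal paths for $Z$,
\[
\|\cZ[\gamma,\dot\gamma]-\bar Z\|\le R-\kappa,\qquad \|\dot\gamma\|\le A-\kappa\quad\text{almost surely}.
\]
\end{definition}

\begin{proposition}\label{prop:transfer}
If a finite game has $n\ge2$ pairwise disjoint traps, the conclusion of Theorem~\ref{thm:main} holds with its potential $V$.
\end{proposition}

\begin{proof}
\emph{Step 1 (the terminal cost).} Take one $\kappa$ for all the traps, and let $Z$ range over their union. The infimal cost $v_Z(s)$ from a source $s$ is bounded by some $C_0$. For small $\varrho>0$, choose a smooth $G$ such that $G(y)=P(y)$ and $G\ge P(y)$ on $B(y,\varrho)$ for each target $y$, and $G\ge C_0+1$ outside these balls.

Let $\gamma$ be any $H^1$ path from a source. If $I_Z(\gamma)+G(\gamma(1))<C_0+1$, then $\|\dot\gamma\|\le C$ and $\gamma$ ends in one of the balls. Adding a linear function of slope at most $\varrho$ gives an admissible path $\gamma'$ of cost at most $I_Z(\gamma)+G(\gamma(1))+C_1\varrho$. Consequently
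\[
\mathcal E(\gamma)=I_Z(\gamma)+G(\gamma(1))-v_Z(\gamma(0))+C_1\varrho
\]
is nonnegative for every $\gamma$, and $\gamma'$ is $\kappa$-optimal when $\mathcal E(\gamma)\le\kappa$. Also $\|\dot\gamma\|^2\le C(1+\mathcal E(\gamma))$. These constants do not depend on $\varrho$.

\emph{Step 2 (the traps are invariant).} Let $Y_0$ be distributed on the sources, and let $m_0$ be the density of $X_0=Y_0+\vartheta\xi$, with $\vartheta>0$. Let $\beta$ be optimal for $(g,Z)$. Compare it with the velocities of smooth, nearly optimal admissible paths from $Y_0$. By \eqref{eq:denoise},
\[
\E\,\mathcal E(Y)\le C_1\varrho+C_G(\vartheta+\sqrt\sigma).
\]
Define a plan by $\gamma=Y'$ if $\mathcal E(Y)\le\kappa$. Otherwise let $\gamma$ be a fixed $\kappa$-optimal path from $Y_0$. Then
\[
\E\|\beta-\dot\gamma\|^2\le\varrho^2+C(1+\kappa^{-1})\,\E\,\mathcal E(Y).
\]
This quantity and $\E\sup_t\dist(X_t,\gamma(t))^2$ are as small as we wish if we fix first $\varrho$ and $G$, then $\vartheta$, and require $\sigma\le\sigma_0$. By \eqref{eq:LipZ} we then have $\|Z'-\cZ[\gamma,\dot\gamma]\|\le\kappa$, and also $\E\|\beta\|^2\le A^2$. With \eqref{eq:DZ}, this shows that $Z'$ lies in the same trap as $Z$.

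\emph{Step 3 (the coupling).} The data are now fixed. Take $M$ from Lemma~\ref{lem:cont}, and replace $f$ by a bounded function satisfying (ii) and equal to $f$ for $|m|\le M+1$. For small $T$ we have $T^2\|f\|_\infty\le\sigma\le\sigma_0$. For every $\theta$, the solutions of the truncated system satisfy $m\le M$. They therefore solve the original system and have the same linearization there. Lemma~\ref{lem:fixed} gives a solution in each trap, which proves (a).

For (b), by Lemma~\ref{lem:cont} it suffices to prove uniqueness for the truncated system with $\theta=0$. Return to the variables of \eqref{eq:mfgc}. The last bound of Lemma~\ref{lem:bounds} gives $|Du|+|Z|\le C\sqrt T$, and $m\le M$. For two solutions, let $N=\|Du_1-Du_2\|_\infty+\|m_1-m_2\|_\infty$. The relation for $Z$ gives $\|Z_1-Z_2\|_\infty\le CN$. The gradient of the heat kernel has $L^1$ norm $O(t^{-1/2})$, so the mild formulation gives $N\le C\sqrt T\,N$, with $C$ independent of $T$. Thus $N=0$ for small $T$, and the solutions coincide.
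\end{proof}

\subsection{Nonconstant kernels}
Put $\varphi^z(x)=K(x,z)/(K(x,z)+\eps)$ and
\begin{equation}\label{eq:Xi}
\Xi(a,b,z)=K(a,b)\big(\varphi^z(a)-\lambda\varphi^z(b)\big)-(1-\lambda)K(a,a)\varphi^z(a).
\end{equation}
When the carriers are at $z$, this quantity measures how the drift at $a$ changes as passengers move from $b$ to $a$.

\begin{proposition}\label{prop:ferry}
If $K$ is nonconstant and $\lambda\ne0$, then for every $n\ge1$ there is a finite game with $n+1$ pairwise disjoint traps.
\end{proposition}

\begin{proof}
\emph{Step 1 (geometry).} By Lemma~\ref{lem:alg} and continuity, there are distinct points $a,b,z$ with $\Xi(a,b,z)\neq0$. Choose a fourth point $s_*$ whose shortest segments to $a$ and to $b$ are unique and avoid $z$, the second one also avoiding $a$. If $d\ge2$, almost every point will do. If $d=1$, take the midpoint of the arc between $a$ and $b$ that does not contain $z$. Let $\e$ be the unit direction of the segment from $s_*$ to $a$.

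Near $s_*$ the function $h(s)=\frac12\dist(s,a)^2-\frac12\dist(s,b)^2$ is affine and nonconstant. For a small $\mu\in(0,1)$, choose $s_1,\dots,s_n$ near $s_*$ with $h(s_i)=h(s_*)+4\mu i$. The shortest segments from the $s_i$ to $a$ then make an acute angle with $\e$, and those to $b$ avoid $a$. All of them avoid a small ball $B(z,3r)$. Fix a smooth $U\ge0$, supported in $B(z,2r)$ and equal to $\frac12|x-z|^2$ on $B(z,r)$.

\emph{Step 2 (the game).} We use parameters $R,\kappa,\eta\in(0,1)$, to be chosen small, and a large parameter $L$. The letter $C_0$ denotes constants independent of all four. The symbols $O$ and $o$ refer to $L\to\infty$ with the other three fixed.

The sources are $z$, with mass $1-\eta$ (the carriers), and $s_1,\dots,s_n$, each with mass $\eta/n$ (the passengers). For $p\in[0,1]$, let $\pi$ be the measure with mass $\eta p$ at $a$ and $\eta(1-p)$ at $b$. The equation
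\begin{equation}\label{eq:profile}
\varphi(x)=\frac{(1-\eta)K(x,z)+\lambda\int K(x,y)\varphi(y)\dd\pi(y)}{(1-\eta)K(x,z)+\int K(x,y)\dd\pi(y)+\eps}
\end{equation}
has a unique solution, by contraction. It is smooth, $|\varphi|\le1$, and $|\varphi-\varphi^z|\le C_0\eta$. Differentiation in $p$ gives $|\partial_p\varphi|\le C_0\eta$ and then
\[
\Big|\partial_p\varphi(a)-\frac{\eta\,\Xi(a,b,z)}{K(a,z)+\eps}\Big|\le C_0\eta^2.
\]
Let $\varphi_j$ be the solution for $p=j/n$. For small $\eta$ there is a sign $\iota=\pm1$ such that the numbers $\delta_j=\iota\lambda\varphi_j(a)$ satisfy $\delta_0<\dots<\delta_n$. Put $\bar\delta_k=\frac12(\delta_{k-1}+\delta_k)$ for $1\le k\le n$. Choose $\chi\in C_c^\infty(\{x\cdot\e>0\})$ with $0\le\chi\le1$ and $\chi=1$ near each point $(\bar\delta_k-\delta_j)\e$ with $k>j$. Set
\[
\ell=L^{-3},\qquad \omega=L^8,\qquad V(x)=\omega^2U(x)+L^7\chi\Big(\frac{x-a}{\ell}\Big).
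\]
The targets are $b$, the points $a_k=a+\ell\bar\delta_k\e$, and $z+\iota\ell\e$. Their prices are
\[
P(b)=d+2,\qquad P(a_k)=P(b)-h(s_k)-2\mu,\qquad P(z+\iota\ell\e)=2P(b).
\]

For $0\le j\le n$ define
\[
\omega_j=\frac{\omega}{\sqrt{1-\lambda\varphi_j(z)}},\qquad q_j(t)=\iota\ell\,\frac{\sinh\omega_jt}{\sinh\omega_j}\,\e,\qquad \bar Z_j(t,x)=\varphi_j(x)\dot q_j(t).
\]
Then $\int_0^1|\dot q_j|=\ell$, $|q_j(t)|\le\ell\exp(-\omega_j(1-t))$ and $\lambda\varphi_j(a)q_j(1)=\ell\delta_j\e$. Since $\ell\sqrt\omega=L$,
\begin{equation}\label{eq:q}
\|\dot q_j\|+\omega\|q_j\|=O(L),\qquad \big\|(\ell+\sqrt{1-t})\,\dot q_j\big\|=o(1).
\end{equation}
We show that $\cB_j=\cB(\bar Z_j,R,A)$ is a trap when $A$ is a large fixed multiple of $L$. It contains $\bar Z_j$, since $C_K>0$. Fix $j$ and $Z\in\cB_j$. All estimates below are uniform in $Z$.

\emph{Step 3 (the carriers).} Let $\gamma$ be $\kappa$-optimal from $z$. Comparison with $z+q_j$ shows that its cost is $O(L^2)$, and hence $\|\dot\gamma\|=O(L)$. This uses only $\|Z\|\le\|\dot q_j\|+R$, so we can fix $A=O(L)$ with $\|\dot\gamma\|\le A-1$. As long as $\gamma$ stays in $B(z,r)$,
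\[
|\gamma(t)-z|^2\le2\int_0^t|\gamma-z||\dot\gamma|=O(L^2/\omega)=O(\ell^2).
\]
So $\gamma$ never leaves this ball, and $\gamma=z+q_j+y$ with $y\in H^1_0(0,1)$.

Let $\zeta(t)=(Z-\bar Z_j)(t,z)$ and $\|y\|_\omega^2=\|\dot y\|^2+\omega^2\|y\|^2$. Replacing $Z(t,\gamma)$ by $Z(t,z)$ changes the cost by $O(\ell\,\|DZ\|\,L)=o(1)$. Since $(1-\lambda\varphi_j(z))\ddot q_j=\omega^2q_j$, the modified cost is
\[
\text{const}+\tfrac12\|y\|_\omega^2-\lambda\int_0^1\zeta\cdot\dot y\dd t=\text{const}'+\tfrac12\|y-y_*\|_\omega^2,
\]
where $y_*\in H_0^1$ is given by the Riesz theorem and $\|y_*\|_\omega\le|\lambda|R$. As $|y_*|\le R/\sqrt\omega\le\ell$, the same replacement changes the cost of $z+q_j+y_*$ by $o(1)$. Comparison with this path yields
\begin{equation}\label{eq:carrier}
\|\dot\gamma-\dot q_j\|\le|\lambda|R+\sqrt{2\kappa}+o(1).
\end{equation}

\emph{Step 4 (the affordable targets).} For a path $\gamma$ from $s_i$, put $w=\dot\gamma-\lambda\varphi_j(\gamma)\dot q_j$. Then $\|w\|$ differs from $\|\dot\gamma-\lambda Z(\cdot,\gamma)\|$ by at most $R$, and
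\begin{equation}\label{eq:dist}
\dist(\gamma(t),\gamma(1))\le\ell+\|w\|\sqrt{1-t}.
\end{equation}
Let $y$ be one of the targets $b,a_1,\dots,a_n$, and let $c=b$ if $y=b$ and $c=a$ otherwise. By \eqref{eq:dist} at $t=0$, every path from $s_i$ to $y$ costs at least
\begin{equation}\label{eq:lower}
\tfrac12\dist(s_i,c)^2+P(y)-C_0R-o(1).
\end{equation}

If $y=b$, or $y=a_k$ with $k\le j$, some path from $s_i$ to $y$ costs at most
\begin{equation}\label{eq:upper}
\tfrac12\dist(s_i,c)^2+P(y)+C_0R+o(1).
\end{equation}
To see this, take $\gamma=\bar\gamma+\lambda\varphi_j(c)q_j$, where $\bar\gamma$ is the shortest affine path from $s_i$ to $y-\lambda\varphi_j(c)q_j(1)$. By \eqref{eq:q}, $\|w\|=\dist(s_i,c)+o(1)$. If $y=b$, then $V(\gamma)=0$. If $y=a_k$, then $\bar\gamma(1)=a+\ell(\bar\delta_k-\delta_j)\e$ with $\bar\delta_k<\delta_j$. Lifting the segment to $\mathbb R^d$, we get $(\bar\gamma-a)\cdot\e\le-\ell(\delta_j-\bar\delta_k)$ on $[0,1]$. By the decay of $q_j$, $V(\gamma(t))$ vanishes unless $1-t=O(1/\omega)$. So $\int V(\gamma)=O(L^7/\omega)=o(1)$, which proves \eqref{eq:upper}.

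In particular, every $\kappa$-optimal path from $s_i$ has cost at most $C_0$ and satisfies $\|w\|\le C_0$. For small $R$ it does not end at $z+\iota\ell\e$, whose price is too high.

\emph{Step 5 (the other targets are blocked).} Suppose that such a path ends at $a_k$ with $k>j$, and let $\tau=\ell^2/\sqrt L$. For $t\ge1-\tau$ we have $\int_t^1|w|=o(\ell)$ and $\gamma(t)=a+O(\ell)$. Hence
\[
\gamma(t)=a_k-\lambda\varphi_j(a)\big(q_j(1)-q_j(t)\big)+o(\ell).
\]
For $t\le1-\tau/2$ we have $q_j(t)=o(\ell)$, because $\omega\tau\to\infty$. So $\gamma(t)=a+\ell(\bar\delta_k-\delta_j)\e+o(\ell)$ on $[1-\tau,1-\tau/2]$, and $V(\gamma)=L^7$ on this interval. The cost is at least $L^7\tau/2=\sqrt L/2$, a contradiction.

Fix $R$ so small that $C_0R\le\mu/4$ in \eqref{eq:lower} and \eqref{eq:upper}, and require $\kappa\le\mu$. From $s_i$, the main term of the cost of $a_k$ minus that of $b$ is $4\mu(i-k)-2\mu$. If $i\le j$, this is at most $-2\mu$ for $k=j$. If $i>j$, it is at least $2\mu$ for all $k\le j$. Therefore every $\kappa$-optimal path from $s_i$ ends at one of the $a_k$ if $i\le j$, and at $b$ if $i>j$.

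\emph{Step 6 (conclusion).} Let $\gamma$ be a plan of $\kappa$-optimal paths. For the carriers put $c=z$ and $\beta=\dot q_j$. For the passengers from $s_i$ put $c=a$ if $i\le j$ and $c=b$ otherwise, and $\beta=\lambda\varphi_j(c)\dot q_j$. Equation \eqref{eq:profile} says that $\cZ[c,\beta]=\bar Z_j$. In all cases $\dist(\gamma(t),c)=O(\ell+\sqrt{1-t})$. So \eqref{eq:LipZ} and \eqref{eq:q} give $\|\cZ[\gamma,\beta]-\bar Z_j\|=o(1)$.

It remains to bound $\cZ[\gamma,\dot\gamma-\beta]$. For the passengers, $\|\dot\gamma-\beta\|\le\|w\|+o(1)\le C_0$. They contribute at most $C_0\eta$, and satisfy $\|\dot\gamma\|\le A-1$ if the multiple defining $A$ is large. The carriers all lie within $O(\ell)$ of $z$, so each of their paths satisfies
\[
(1-\eta)K(x,\gamma(t))\le\E K(x,\gamma(t))+\eps
\]
for large $L$. Their contribution at time $t$ is thus at most the conditional mean of $|\dot\gamma-\dot q_j|$ over the carriers. By \eqref{eq:carrier} and Minkowski's inequality,
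\[
\|\cZ[\gamma,\dot\gamma]-\bar Z_j\|\le|\lambda|R+\sqrt{2\kappa}+C_0\eta+o(1).
\]
This is at most $R-\kappa$ if we choose $\kappa$ and $\eta$ small and then $L$ large. So $\cB_j$ is a trap.

Finally, $\lambda\int_{1-\tau}^1\bar Z_j(t,a)\dd t=\ell(\delta_j+o(1))\e$ and $\ell/\sqrt\tau\to\infty$. By the Cauchy--Schwarz inequality, $\|\bar Z_j-\bar Z_k\|\to\infty$ for $j\ne k$. The traps are therefore disjoint.
\end{proof}

\subsection{Constant kernels}

\begin{proposition}\label{prop:const}
The conclusion of Proposition~\ref{prop:ferry} also holds if $K$ is a positive constant and $\lambda>0$.
\end{proposition}

\begin{proof}
Let $k=K/(K+\eps)$ and let $\e$ be a coordinate vector. Take $V=0$, a single source at $0$, and targets $y_i=i\e/(4n)$, $0\le i\le n$, with prices $1-\frac12(1-\lambda k)|y_i|^2$. Let $\cB_j=\cB(ky_j,R,2)$. These sets are disjoint for small $R$.

Since $C_K=0$, a field in $\cB_j$ has the form $ky_j+\zeta(t)$. Let $\bar\zeta$ be the mean of $\zeta$. A path with displacement $y\in y_i+\mathbb Z^d$ costs
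\[
P(y_i)+\tfrac12|y-\lambda ky_j-\lambda\bar\zeta|^2+\tfrac12\|\dot\gamma-y-\lambda(\zeta-\bar\zeta)\|^2,
\]
and the last term vanishes for a suitable path. When $\bar\zeta=0$ and $y=y_i$, the first two terms equal $\frac12\lambda k|y_i-y_j|^2$ plus a constant independent of $i$. For the other lifts of $y_i$ they are larger by at least $\frac14$. So, for small $R$ and $\kappa$, every $\kappa$-optimal path has $y=y_j$ and $\|\dot\gamma-y_j\|\le\lambda R+\sqrt{2\kappa}$. Since $\cZ[\gamma,\dot\gamma]=k\,\E\dot\gamma$, the set $\cB_j$ is a trap when $\kappa$ is small enough.
\end{proof}

\section{Sharpness of the threshold for weak interactions}\label{sec:sharp}

The proof of Theorem~\ref{thm:main} does not control the action as $\lambda\to0$. A different construction matches Theorem~\ref{thm:pos}(b). It covers all nonconstant kernels that are symmetric or translation invariant.

\begin{theorem}\label{thm:sharp}
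Assume that $K(x,\cdot)$ is nonconstant for some $x$. There is $C=C(K,\eps)$ with the following property. Let $\nu>0$, and let $f$ be bounded with $\partial_mf\ge0$. For every sufficiently small $\lambda\ne0$, of either sign, there is a horizon $T$ for which some data give at least two solutions of \eqref{eq:mfgc} and some data give an unstable solution, all these solutions satisfying $|\lambda|(1+\cA)\le C$.
\end{theorem}

\begin{proof}
\emph{Step 1 (three paths).} There are distinct $a,b,z$ with $K(a,a)\ne K(a,b)$ and $K(a,z)>0$. Join $b$ to $a$ by a smooth embedded arc avoiding $z$. Let $s$ be an interior point of the arc and $\e$ its unit tangent at $a$. Put
\[
k(x,y,z')=\frac{K(x,z')}{K(x,z')+K(x,y)+2\eps}.
\]
Fix $\ell>0$ so small that, for $|r|\le\ell$, the point $z+r\e$ is off the arc and $k(a,a,z+r\e)\neq k(a,b,z+r\e)$.

Let $\gamma_-$ run along the arc from $s$ to $b$ at constant speed. Let $\gamma_+$ run smoothly from $s$ to $a$ with positive speed, equal to that of $\gamma_-$ near $t=0$. We choose it with $\dot\gamma_+(1)=L\e$ and with $\|\dot\gamma_+\|$ bounded independently of $L$. Let $\gamma_0(t)=z+\iota\ell\,\e\sinh(\omega t)/\sinh\omega$, with $\iota=\pm1$. Let $\bar Z_\pm=\cZ[\gamma,\dot\gamma]$, where $\gamma$ equals $\gamma_0$ or $\gamma_\pm$ with probability $\frac12$ each. Define
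\[
F(Z)=\int_0^1\big(\dot\gamma_+\cdot Z(t,\gamma_+)-\dot\gamma_-\cdot Z(t,\gamma_-)\big)\dd t.
\]
Up to terms bounded independently of $L$ and $\omega$, the difference $F(\bar Z_+)-F(\bar Z_-)$ equals
\[
\int_0^1\dot\gamma_+\cdot\dot\gamma_0\,\big[k(\gamma_+,\gamma_+,\gamma_0)-k(\gamma_+,\gamma_-,\gamma_0)\big]\dd t.
\]
As $\omega\to\infty$ this tends to $\iota L\int_0^\ell[k(a,a,z+\iota r\e)-k(a,b,z+\iota r\e)]\dd r$. We can thus fix $\iota$, $L$ and $\omega$, depending on $\lambda$ only through its sign, so that
\begin{equation}\label{eq:gap}
\lambda\big(F(\bar Z_+)-F(\bar Z_-)\big)\ge4|\lambda|.
\end{equation}
Let $A=1+\max\{\|\dot\gamma_0\|,\|\dot\gamma_\pm\|\}$ and $\cB_\pm=\cB(\bar Z_\pm,R,A)$. By \eqref{eq:DZ}, $\bar Z_\pm\in\cB_\pm$. Fix $R$ so small that $|F(Z)-F(\bar Z_\pm)|\le\frac12$ on $\cB_\pm$. The two sets are then disjoint.

There is a smooth $v$ on $\T$ such that
\[
\dot\gamma_\pm=\pm Dv(\gamma_\pm),\qquad \dot\gamma_0=Dv(\gamma_0),\qquad v(s)=0,\qquad v(z)=1.
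\]
Indeed, prolong the two arcs slightly, integrate the speed along them, compose with the nearest-point projection and cut off. With $V=\frac12|Dv|^2$, every path satisfies
\begin{equation}\label{eq:calib}
I_0(\gamma)\mp v(\gamma(1))=\mp v(\gamma(0))+\tfrac12\|\dot\gamma\mp Dv(\gamma)\|^2.
\end{equation}

\emph{Step 2 (two control problems).} Let $\sigma=|\lambda|/N$ and $T=\sigma/\nu$, where $N\ge1$ is fixed below. Let $Z\in\cB_+\cup\cB_-$ and $|g|\le T^2\|f\|_\infty=O(\lambda^2)$. All limits are taken as $\lambda\to0$ and are uniform in $(g,Z)$. Let $u_\pm$ be the value functions for $(g,Z)$ with terminal costs $\mp v$. Let $u_\pm^0$ be those for $(g,Z)=(0,0)$.

By \eqref{eq:denoise} and \eqref{eq:calib}, both $u_\pm(0,x)$ and $u^0_\pm(0,x)$ equal $\mp v(x)+o(1)$, and the optimal controls satisfy $\E\|\dot Y\mp Dv(Y)\|^2\to0$. By Gronwall's lemma, for starting points $x\in B(s,\lambda^2)$ these controls converge to $\dot\gamma_\pm$ in mean square. For $x\in B(z,\lambda^2)$ and the sign $+$, they converge to $\dot\gamma_0$.

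For controls with $\E\|\beta\|^2$ bounded, the costs for $(g,Z)$ and for $(0,0)$ differ by $-\lambda\E\int\beta\cdot Z(t,X)\dd t+O(\lambda^2)$. Apply this to the optimal control of each problem. Since $u^0_\pm$ is Lipschitz in $x$ uniformly in $\sigma$, we obtain
\[
u_\pm(0,x)=u^0_\pm(0,s)-\lambda\int_0^1\dot\gamma_\pm\cdot Z(t,\gamma_\pm)\dd t+o(\lambda),\qquad x\in B(s,\lambda^2).
\]
Set
\[
c_\lambda=(u^0_--u^0_+)(0,s)+\tfrac\lambda2\big(F(\bar Z_+)+F(\bar Z_-)\big),\qquad \Theta=(u_++c_\lambda-u_-)(0,\cdot).
\]
The number $c_\lambda$ is $o(1)$ and does not depend on $(g,Z)$. By \eqref{eq:gap}, on $B(s,\lambda^2)$ we have $\Theta\le-|\lambda|$ if $Z\in\cB_+$, and $\Theta\ge|\lambda|$ if $Z\in\cB_-$. On $B(z,\lambda^2)$ we have $\Theta=-2+o(1)$.

\emph{Step 3 (superposition).} Let $m_0$ have mass $\frac12$ in each of $B(s,\lambda^2)$ and $B(z,\lambda^2)$. Define $G$ by
\[
\exp(-G/2\sigma)=\exp\big((v-c_\lambda)/2\sigma\big)+\exp(-v/2\sigma).
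\]
Then $\|G\|_\infty\le\|v\|_\infty+1$ for small $\lambda$. By linearity of \eqref{eq:CH}, $\phi=\phi_++\phi_-$, where $\phi_+=\exp(-(u_++c_\lambda)/2\sigma)$ and $\phi_-=\exp(-u_-/2\sigma)$. The densities $m_\pm=\phi_\pm\psi$ solve the Fokker--Planck equations with drifts $\alpha_\pm=\lambda Z-Du_\pm$. They satisfy $m=m_++m_-$ and $m\alpha=m_+\alpha_++m_-\alpha_-$.

Hence $Z'=\cZ[X,\beta]$ for the following process. At time $0$ it selects the sign $+$ with probability $(1+\exp(\Theta(X_0)/2\sigma))^{-1}$, and the sign $-$ otherwise. It then uses the corresponding feedback. Let $Z\in\cB_\pm$. Put $\gamma=\gamma_\pm$ if $X_0$ is near $s$, and $\gamma=\gamma_0$ if $X_0$ is near $z$. By Step 2, the sign which follows $\gamma$ is selected with probability at least $1-\exp(-N/2)$. Therefore
\[
\E\|\beta-\dot\gamma\|^2+\E\sup_t\dist(X_t,\gamma(t))^2\le C\exp(-N/2)+o(1),
\]
with $C=C(K,\eps)$. Fix $N=N(K,\eps)$ large. Then \eqref{eq:DZ} and \eqref{eq:LipZ} give $Z'\in\cB_\pm$ for small $\lambda$, and Lemma~\ref{lem:fixed} gives two solutions.

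By \eqref{eq:apriori}, all solutions with data $(\theta V,\theta G,m_0)$ satisfy $\cA\le C/\sigma=CN/|\lambda|$. For $\theta=0$ they satisfy $\cA\le C$, so by Theorem~\ref{thm:pos}(b) there is at most one when $\lambda$ is small. Lemma~\ref{lem:cont} now gives an unstable solution.
\end{proof}

\section{Conclusions}\label{sec:concl}

For the model \eqref{eq:mfgc} with a nondecreasing coupling, anti-alignment guarantees uniqueness and stability for all horizons and data only when the kernel is constant. For other kernels, the stability hypothesis in the Newton theory of \cite{Z} cannot be dropped, whatever the nonzero value of $\lambda$. It holds for small $\lambda$ up to an action of order $1/|\lambda|$. Under the assumptions of Theorem~\ref{thm:sharp}, this order is optimal for alignment and anti-alignment alike.

We do not know whether the classification remains valid when $V=0$, or when both $\nu$ and $T$ are prescribed. It is also open whether Theorem~\ref{thm:sharp} extends to unbounded couplings, or to nonconstant kernels that depend only on their first argument.

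\appendix
\section{An algebraic lemma}\label{app}

\begin{lemma}\label{lem:alg}
If $\lambda\ne0$ and the function $\Xi$ in \eqref{eq:Xi} vanishes identically, then $K$ is constant.
\end{lemma}

\begin{proof}
We may assume $K\not\equiv0$. Let $K$ attain its maximum at $(a,z_0)$. Since $|\lambda|<1$, we have $\varphi^{z_0}(a)-\lambda\varphi^{z_0}(b)>0$ for all $b$. The equation $\Xi(a,z_0,z_0)=0$ gives $K(a,a)>0$. Then $\Xi(a,b,z_0)=0$ gives $K(a,b)>0$ for all $b$.

As $\lambda\neq0$, we can solve $\Xi(a,b,z)=0$ for $\varphi^z(b)$. This yields $\varphi^z(b)=c(b)\psi(z)$, where $\psi(z)=\varphi^z(a)>0$, $c\ge0$ is continuous and $c(a)=1$. If $c(x)>0$, then $K(x,\cdot)>0$ and $\eps c(x)/K(x,y)=1/\psi(y)-c(x)$. For such $x$ and all $y$, the equation $\Xi(x,y,z)=0$ becomes
\begin{equation}\label{eq:alg}
\frac1{\psi(y)}=c(x)+B(x)\big(c(x)-\lambda c(y)\big),\qquad B(x)=\frac{\eps}{(1-\lambda)K(x,x)}>0.
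\end{equation}

Suppose that $c$ is nonconstant. Subtracting \eqref{eq:alg} at two points $y$ where $c$ differs shows that $B$ is constant on $\{c>0\}$. Then \eqref{eq:alg} shows that $c$ is constant on $\{c>0\}$. So $c$ takes exactly the values $0$ and $1$, which is impossible since $\T$ is connected. Hence $c\equiv1$. By \eqref{eq:alg}, $\psi$ is constant, and therefore so is $K$.
\end{proof}

\end{document}
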